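# Counter Terms for Quantum Spin Systems: Divergence of the Floquet–Magnus Expansion and Sharp Discretization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a Trotter step, or of one period of a fast drive, can be cancelled order by order by adding counter terms to the Hamiltonian. The resulting series is the Floquet–Magnus expansion. For interacting spins on an infinite lattice it is widely expected to diverge at every step size, but the rigorous theory gives upper bounds only. We prove the divergence and find its rate. Consider the kicked Ising model on $\mathbb Z^d$ with any exchange coupling and longitudinal field for which it is not free. For every transverse field outside a set of Hausdorff dimension zero, the $n$-th counter term grows along a subsequence like $(n/\log n)^n$ if $d=1$ and like $n^n$ if $d\ge2$, up to exponential factors. We also show that the known exponentially small bounds on the energy drift per step are optimal among counter terms that are controlled for complex couplings. Both results come from an exact product formula for a resonant amplitude that no counter term can cancel. Finally, the same growth rates hold for every product formula and every nonconstant drive profile, for almost all nearest-neighbor interactions.

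## 1 Introduction

The motivation for this paper comes from deep learning. Gradient descent is a discretization of gradient flow, and the two differ by a *discretization error*. Miyagawa [1] cancels this error by adding a *counter term* to the flow. He solves for the counter term to all orders in the step size and shows that the first omitted order equals the leading error. He then tests it on layers whose dynamics can be isolated, where discretization breaks a conservation law.

Quantum many-body physics has the same structure. The Schrödinger flow of $A+B$ is discretized by the Trotter step $e^{-i\tau A}e^{-i\tau B}$, the broken conservation law is that of energy, and the counter terms form the Floquet–Magnus expansion. For finitely many spins the expansion converges when $\tau$ is small, but the guaranteed radius shrinks with the volume [2]. Our question is this: *does the expansion have a positive radius of convergence in infinite volume, and if not, how fast does it diverge?*

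A positive radius would give an exactly conserved quasi-local energy below a threshold step size. Thresholds of this kind have been proposed [3, 4, 5], while other numerical work points to a radius of zero [6]; see the review [7]. Divergence is now the common expectation. However, we know of no proof of it for a translation-invariant spin system with finite-range interactions. The difficulty is cancellation: each term is a signed sum of nested commutators, and large commutators need not have a large sum.

We test an arbitrary counter term on a sector where the dynamics closes. Our sector consists of the processes that flip a tree-shaped set of spins, each spin exactly once. At a resonant step size, the energy balance in this sector contains a term that does not depend on the counter term, and we compute that term exactly.

The paper makes four contributions.

1. We derive a product formula for the resonant amplitude of every induced tree (Theorem 3.2).
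2. We prove that the expansion for the kicked Ising model diverges, with the sharp rate in every dimension (Theorem 4.1).
3. We prove matching upper and lower bounds on the exponent of the energy drift left by the best counter term (Theorem 4.2).
4. We prove generic divergence, at the same rates, for all product formulas and drive profiles (Theorem 5.1).

## 2 Related Work

Counter terms originate in backward error analysis [8]. The paper [1] notes that its series need not converge, but it considers neither lower bounds on their growth nor quantum systems.

Kuwahara, Mori and Saito [9] bound the Floquet–Magnus terms by $C^n n!$. They, and Abanin, De Roeck, Ho and Huveneers [10], construct energies whose drift is exponentially small in $1/\tau$. In one dimension, commutator bounds gain a logarithm [11, 12]. We supply the corresponding lower bounds.

Bouch [13] and Cao [14] prove maximal growth of the iterated commutators $\mathrm{ad}_H^nO$ of a single Hamiltonian. We borrow from Bouch the idea of lattice trees that can be grown in very many orders. These results do not control the cancellations in the Floquet–Magnus expansion.

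The closest work is that of Vajna, Klobas, Prosen and Polkovnikov [15]. They resum the expansion for the kicked Ising chain in powers of the kick strength and find resonances in the orders they compute. We evaluate resonant amplitudes at every order and in every dimension.

Two further ideas are classical. Resonances as obstructions to analytic first integrals are due to Poincaré [16]. The use of potential theory to pass from one divergent parameter to almost all parameters is due to Ilyashenko and Pérez-Marco [17].

## 3 Equation of Motion for Trotterized Spin Systems

We define the counter term (Section 3.1), expand it in the step size (Section 3.2), and identify what it cannot cancel (Section 3.3).

### 3.1 Approach and Definitions

Place a spin $1/2$ at each site of $\mathbb Z^d$. A *string* $P$ is a product of Pauli matrices $X_j,Y_j,Z_j$ over a nonempty finite set of sites, its support, of size $|P|$. Its *flip set* consists of the sites carrying $X$ or $Y$.

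We consider translation-invariant finite-range sums $O=\sum_PO_PP$, modulo constants. Operators are multiplied on a large torus $(\mathbb Z/L)^d$, and every coefficient used below is independent of $L$ once $L$ is large. Let $\|O\|_p$ be the $\ell^p$ norm of the coefficients, with one string taken from each translation class. Thus $\|O\|_1$ bounds the operator norm per site, and $\|O\|_2^2$ is the variance per site at infinite temperature. We prove upper bounds for $p=1$ and lower bounds for $p=\infty$, so they hold for all $p$.

Let $\mathcal N$ be the real vector space of Hermitian sums of one-site and nearest-neighbor two-site strings. A *scheme* is a pair of bounded measurable real functions $\alpha,\beta$ on $[0,1]$, each with integral one. For $A,B\in\mathcal N$, one step of the scheme is the time-ordered exponential

$$U=\mathcal T\exp\Big(-i\tau\int_0^1[\alpha(s)A+\beta(s)B]\,ds\Big).\tag{1}$$

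Our main example is the *kicked Ising model*

$$U=e^{-i\tau A}e^{-i\tau B},\qquad A=-J\sum_{\langle jk\rangle}Z_jZ_k-h\sum_jZ_j,\qquad B=g\sum_jX_j.\tag{2}$$

A *counter term* $\xi$ is any finite complex linear combination of nested commutators of $A$ and $B$ of length at least two. The combination may depend on $\tau$ arbitrarily, but its scalar coefficients do not depend on the couplings. The *corrected energy* and its *drift* are

$$Q=A+B+\tau\xi,\qquad R=U^{-1}QU-Q.\tag{3}$$

If the flow of $Q$ reproduced $U$ exactly, then $R$ would vanish.

Two rates appear throughout. They are inverse to each other up to constants:

$$\gamma(n)=\begin{cases}n/\log(n+2),&d=1,\\ n,&d\ge2,\end{cases}\qquad\quad \ell(x)=\begin{cases}x\log x,&d=1,\\ x,&d\ge2.\end{cases}$$

The positive constants $c,C$ may change from line to line.

### 3.2 How the Counter Term Is Determined

The discretization error vanishes when $e^{-i\tau(A+B+\tau\xi)}=U$. The formal solution is the Floquet–Magnus expansion

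$$\frac i\tau\log U=\sum_{n\ge0}\tau^nH_n,\qquad H_0=A+B,\tag{4}$$

where $H_n$ is a homogeneous Lie polynomial of degree $n+1$ [2]. For example, $H_1=-\frac i2[A,B]$ for the step (2).

Put $Q_N=\sum_{n\le N}\tau^nH_n$. On a finite torus,

$$e^{-i\tau Q_N}-U=i\tau^{N+2}H_{N+1}+O(\tau^{N+3}).$$

As in [1, Corollary 4.1], the first omitted term is the leading error. Its size obeys the following essentially known bound [9, 11, 12].

**Lemma 3.1 (Upper bound).** *For every scheme, $H_n$ contains only strings with $|P|\le n+2$, and*

$$\|H_n\|_1\le C^{n+1}\gamma(n)^n.$$

*The constant is uniform for $A,B$ in bounded subsets of the complexification of $\mathcal N$.*

Appendix A.1 contains the short counting argument.

### 3.3 Solution at Resonance

Consider (2) with $J>0$ and $h\ge0$, and assume

$$\mu:=2h+4(d-1)J>0.$$

Put $\lambda=4J$. Let $|T\rangle$ be the basis state whose down spins form the set $T$, and subtract a constant from $A$ so that $A|T\rangle=E(T)|T\rangle$ with $E(\emptyset)=0$.

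Let $S\subset\mathbb Z^d$ be an *induced tree*, that is, a set of sites whose nearest-neighbor graph is a tree. Suppose it has $m\ge2$ sites. If $T\subset S$ has $\kappa(T)$ connected components, then it contains $|T|-\kappa(T)$ bonds, and hence

$$E(T)=\mu|T|+\lambda\kappa(T).$$

The *resonant step size* is

$$\tau_m=\frac{2\pi}{E(S)}=\frac{2\pi}{\mu m+\lambda}.$$

Choose a root of $S$. For an edge $e$, let $s_e$ be the number of sites that $e$ separates from the root, and put $\Pi(S)=\prod_es_e$.

Keeping only the processes that flip spins of $S$ downward gives the following matrices, acting on functions $\psi:2^S\to\mathbb C$:

$$(\hat A\psi)(T)=E(T)\psi(T),\qquad(\hat B\psi)(T)=\sum_{j\in T}\psi(T\setminus\{j\}).$$

Define $\hat U,\hat Q,\hat R$ by substituting $\hat A,\hat B$ for $A,B$ in (2) and (3). In particular,

$$(\hat U\psi)(T)=e^{-i\tau E(T)}\sum_{T'\subset T}(-i\tau)^{|T\setminus T'|}\psi(T').\tag{5}$$

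Call $\psi$ *multiplicative* if $\psi(\emptyset)=1$ and each $\psi(T)$ is the product of the values of $\psi$ on the components of $T$. Let $\delta_S$ be the function equal to one at $S$ and zero elsewhere.

**Theorem 3.2 (Resonant amplitude).** *Let $\tau=\tau_m$ and $x=e^{-i\tau\mu}$. There is a multiplicative $\psi$ with $\psi(S)=0$ such that $\hat U\psi=\psi+\rho\,\delta_S$, where*

$$\rho=(-i\tau)^m\prod_e\frac{x^m-1}{(x^{s_e}-1)(x^{m-s_e}-1)}.\tag{6}$$

*If $\mu m\ge\lambda$, then*

$$|\rho|E(S)\ge2\pi\Big(\frac{2\lambda}{\pi\mu(\mu+\lambda)}\Big)^{m-1}\Pi(S)^{-2}.\tag{7}$$

The proof, in Appendix A.2, sums over the times at which the spins flip. To use (7) we need trees with small $\Pi(S)$. The next lemma is an induced version of Bouch's construction [13], proved in Appendix A.3.

**Lemma 3.3 (Good trees).** *For every $m\ge2$, $\mathbb Z^d$ contains a rooted induced tree with $m$ sites and $\Pi(S)\le e^{C\ell(m)}$.*

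Every counter term satisfies $\hat Q\delta_S=E(S)\delta_S$, because $\hat B\delta_S=0$ and $\delta_S$ is an eigenvector of $\hat A$. Theorem 3.2 therefore gives the energy balance

$$\hat U\hat R\psi=(1-\hat U)\hat Q\psi+\rho E(S)\,\delta_S.\tag{8}$$

The last term does not depend on $\xi$. The first term cannot absorb it, as the next theorem shows.

**Theorem 3.4 (Drift that no counter term cancels).** *Let $J>0$, $h\ge0$ and $\mu>0$. There are constants $C,m_0$, locally uniform in $(J,h)$, with the following property. For $m\ge m_0$, $\tau=\tau_m$ and every counter term, some string $P$ with $|P|\le(2d+1)m$ satisfies*

$$\max_{g\in\mathbb C,\ |g|=1}|R_P(g)|\ge e^{-C\ell(m)}.$$

Appendix A.4 deduces this from (8) by induction over the subsets of $S$.

**Discussion.** For $d=1$, the sector has the form of the dynamics in [1]. Suppose a multiplicative $\psi$ takes the value $\psi_k$ on intervals of length $k$, and put $\theta=\sum_k\psi_ky^k$. Up to degree $m$ in $y$, the matrix $\hat B$ generates $\dot\theta=y\theta^2$, the gradient flow of a cubic loss. The exchange coupling adds the linear term $\lambda(\theta-1)$, which plays the role of weight decay. It is also what makes (6) nonzero, since $x^m-1=e^{i\tau\lambda}-1$.

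## 4 Discretization Error

Theorem 3.4 concerns special step sizes and complex fields. We now draw conclusions for real couplings.

### 4.1 Counter Terms Grow at the Maximal Rate

Call a real pair $(J,h)$ *free* if $J=0$, or if $d=1$ and $h=0$. These are the cases of independent spins and of free fermions.

**Theorem 4.1 (Divergence).** *Consider the kicked Ising model on $\mathbb Z^d$.*

*(a) If $(J,h)$ is free, the series (4) has a positive radius of convergence for every $g$.*

*(b) Otherwise there is a set $\mathcal E\subset\mathbb C$ of logarithmic capacity zero, hence of Hausdorff dimension zero, such that for all $g\notin\mathcal E$ and all $p\in[1,\infty]$,*

$$0<\limsup_{n\to\infty}\frac{\|H_n\|_p^{1/n}}{\gamma(n)}<\infty.\tag{9}$$

*In particular, (4) diverges for every $\tau\ne0$.*

*Both statements also hold for the symmetric step $e^{-i\tau A/2}e^{-i\tau B}e^{-i\tau A/2}$.*

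The proof is in Appendix A.6. If the terms grew more slowly, a suitable truncation would have less drift at $\tau_m$ than Theorem 3.4 allows. Part (b) includes the pure transverse-field Ising model in every dimension $d\ge2$.

### 4.2 Sharp Bounds on the Drift

Divergence of one series leaves open whether a different choice of counter terms could do much better. The next theorem excludes this, under a growth condition that allows even exponentially large coefficients. Let

$$\mathbb D=\{(J,h,g)\in\mathbb C^3:\ |J|,|h|,|g|\le2\}.$$

**Theorem 4.2 (Optimal drift).** *For the kicked Ising model and all sufficiently small $\tau>0$, the following hold.*

*(a) For a suitable $N=N(\tau)$, the truncation $Q=Q_N$ satisfies*

$$\|Q\|_1\le C,\qquad\|R\|_1\le Ce^{-c\,\ell(1/\tau)}\qquad\text{on }\mathbb D.$$

*(b) Fix $K>0$. Take any counter term with $\|Q\|_\infty\le e^{K\ell(1/\tau)}$ on $\mathbb D$. Then, for every $\varepsilon\in(0,1)$,*

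$$\|R\|_\infty\ge e^{-C_K\ell(1/\tau)/\varepsilon}$$

*for all $(J,h,g)\in[-1,1]^3$ outside a set of relative measure at most $\varepsilon$. The constant $C_K$ depends only on $K$ and $d$.*

Appendix A.7 proves both parts. Part (a) is the prethermal estimate of [9, 10], with the one-dimensional logarithm. Part (b) shows that its exponent is optimal up to a constant, however many commutators are used. The best drift is $e^{-\Theta(1/\tau)}$ for $d\ge2$ and $e^{-\Theta(\tau^{-1}\log(1/\tau))}$ for $d=1$.

## 5 Application: Product Formulas and Modulated Drives

We finally turn to general schemes. Define

$$w(z)=\int_0^1\beta(s)e^{a(s)z}\,ds,\qquad a(s)=\int_s^1\alpha(t)\,dt.$$

**Theorem 5.1 (Generic divergence).** *Suppose that $w(2\pi ik)\ne0$ for some integer $k\ne0$. Then (9) holds for Lebesgue almost every $(A,B)\in\mathcal N^2$.*

The proof is in Appendix A.8. It is easier than that of Theorem 4.1. Since the terms of $A$ need not commute, the part of (4) linear in $B$ already diverges, as linear response suggests. In the kicked Ising model that part converges.

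**Product formulas.** Let $U=\prod_{j=1}^re^{-i\tau a_jA}e^{-i\tau b_jB}$ with real coefficients and $\sum a_j=\sum b_j=1$. Then $w(z)=\sum_jb_je^{\sigma_jz}$ with real $\sigma_j$. By Dirichlet's approximation theorem, there are integers $k\ge1$ for which all $k\sigma_j$ are arbitrarily close to integers, so that $w(2\pi ik)$ is close to one. Theorem 5.1 therefore covers every such formula, whatever its order.

**Modulated drives.** Let $\alpha\equiv1$. The numbers $w(2\pi ik)$ are then the Fourier coefficients of $\beta$. Theorem 5.1 covers every profile that is not almost everywhere constant, including the monochromatic drive $\beta(s)=1+\cos2\pi s$.

## 6 Worked Examples

Formula (6) comes from an identity between rational functions of $x$, so it can be checked by hand at $x=2$. Write $\psi(T)=(-i\tau)^{|T|}\varphi(T)$. Let $\varphi_k$ be the value of $\varphi$ on a path of $k$ sites, computed from the recursion (10) below.

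| Tree | Values | $\sum_{T\subsetneq S}\varphi(T)$ | Product in (6) |
|---|---|---|---|
| Edge | $\varphi_1=1$ | $1+2\varphi_1=3$ | $3$ |
| Path, $m=3$ | $\varphi_1=\frac13,\ \varphi_2=\frac53$ | $1+3\varphi_1+2\varphi_2+\varphi_1^2=\frac{49}9$ | $(\frac73)^2$ |
| Star, $m=4$ | $\varphi_1=\frac17,\ \varphi_2=\frac37,\ \varphi_3=\frac{113}{49}$ | $1+4\varphi_1+3\varphi_2+3\varphi_1^2+3\varphi_3+\varphi_1^3=\frac{3375}{343}$ | $(\frac{15}7)^3$ |

## 7 Conclusion and Limitations

Counter terms cancel the Trotter error of a spin system to every finite order, but a resonant amplitude survives all of them. Computing it shows that the Floquet–Magnus expansion diverges as fast as locality permits, and that the prethermal drift bound has the optimal exponent.

Several questions remain. Theorem 4.1 leaves an exceptional set of fields and does not certify any particular value of $g$. Theorem 4.2(b) requires control for complex couplings, as Poincaré's theorem requires analyticity. It does not exclude conserved quantities that depend irregularly on the couplings, and it does not prove heating to infinite temperature. For higher-order product formulas, we treat generic interactions rather than the Ising family itself.

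## References

1. T. Miyagawa. Toward equation of motion for deep neural networks: continuous-time gradient descent and discretization error analysis. *NeurIPS*, 2022. arXiv:2210.15898.
2. S. Blanes, F. Casas, J. A. Oteo, J. Ros. The Magnus expansion and some of its applications. *Phys. Rep.* 470, 2009.
3. T. Prosen. Time evolution of a quantum many-body system: transition from integrability to ergodicity in the thermodynamic limit. *Phys. Rev. Lett.* 80, 1998.
4. L. D'Alessio, A. Polkovnikov. Many-body energy localization transition in periodically driven systems. *Ann. Phys.* 333, 2013.
5. M. Heyl, P. Hauke, P. Zoller. Quantum localization bounds Trotter errors in digital quantum simulation. *Sci. Adv.* 5, 2019.
6. L. D'Alessio, M. Rigol. Long-time behavior of isolated periodically driven interacting lattice systems. *Phys. Rev. X* 4, 2014.
7. M. Bukov, L. D'Alessio, A. Polkovnikov. Universal high-frequency behavior of periodically driven systems: from dynamical stabilization to Floquet engineering. *Adv. Phys.* 64, 2015.
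8. E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
9. T. Kuwahara, T. Mori, K. Saito. Floquet–Magnus theory and generic transient dynamics in periodically driven many-body quantum systems. *Ann. Phys.* 367, 2016.
10. D. Abanin, W. De Roeck, W. W. Ho, F. Huveneers. A rigorous theory of many-body prethermalization for periodically driven and closed quantum systems. *Commun. Math. Phys.* 354, 2017.
11. H. Araki. Gibbs states of a one dimensional quantum lattice. *Commun. Math. Phys.* 14, 1969.
12. D. E. Parker, X. Cao, A. Avdoshkin, T. Scaffidi, E. Altman. A universal operator growth hypothesis. *Phys. Rev. X* 9, 2019.
13. G. Bouch. Complex-time singularity and locality estimates for quantum lattice systems. *J. Math. Phys.* 56, 2015.
14. X. Cao. A statistical mechanism for operator growth. *J. Phys. A* 54, 2021.
15. S. Vajna, K. Klobas, T. Prosen, A. Polkovnikov. Replica resummation of the Baker–Campbell–Hausdorff series. *Phys. Rev. Lett.* 120, 2018.
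16. H. Poincaré. *Les méthodes nouvelles de la mécanique céleste*, vol. I, 1892.
17. R. Pérez-Marco. Convergence or generic divergence of the Birkhoff normal form. *Ann. of Math.* 157, 2003.
18. C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.
19. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Expand (1) in the noncommuting letters $A,B$. The absolute values of the coefficients of words of length $n$ sum to at most $(K|\tau|)^n/n!$, where $K=\int(|\alpha|+|\beta|)$. Hence $\log U$ is majorized by $-\log(2-e^{K|\tau|})$.

The Dynkin–Specht–Wever lemma [18] says that a homogeneous Lie polynomial is unchanged when each word is replaced by its right-nested commutator divided by its length. So $H_n$ is a combination of right-nested commutators of length $n+1$, with total absolute coefficient at most $C^{n+1}$.

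Expand one such commutator into local strings. The innermost string has at most $C$ choices up to translation. The $k$-th subsequent string must meet the union of the earlier supports, which is connected and has at most $k+1$ sites. There are thus at most $C^{n+1}(n+1)!$ contributions, each of size at most $C^{n+1}$. Each is supported within a connected set of at most $n+2$ sites. This settles $d\ge2$.

For $d=1$ the union is an interval, and at most $C$ strings can enlarge it at any step. If $k$ steps enlarge it, the number of contributions is at most $\binom nkC^{n+1}(k+2)^{n-k}$. Put $y=k+2$, so that $y^{n-k}\le(n+2)^2y^{n-y}$, and let $n\ge2$. If $y\le\sqrt n$, then $y^{n-y}\le n^{n/2}$. Otherwise

$$y^{n-y}\le y^ne^{-y(\log n)/2}\le\Big(\frac{2n}{e\log n}\Big)^n.$$

Summing over $k$ gives the claim. ∎

### A.2 Proof of Theorem 3.2

Both $e^{t\hat A}$ and $e^{t\hat B}$ preserve multiplicativity for all $t\in\mathbb C$. For the first, $E$ is additive over components. For the second, the sum over $T'\subset T$ in (5) factors over the components of $T$. It therefore suffices to impose $(\hat U\psi)(T)=\psi(T)$ on connected proper subsets.

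At resonance, $e^{-i\tau\lambda}=x^{-m}$. Hence $e^{-i\tau E(T)}$ equals

$$W(T):=x^{|T|-m\kappa(T)}.$$

With $\psi(T)=(-i\tau)^{|T|}\varphi(T)$, the conditions become

$$(x^{m-|T|}-1)\varphi(T)=\sum_{T'\subsetneq T}\varphi(T')\qquad(\emptyset\ne T\subsetneq S\text{ connected}).\tag{10}$$

Since $0<\tau\mu m<2\pi$, we have $x^k\ne1$ for $1\le k\le m$. So (10) and multiplicativity determine $\varphi$ on all proper subsets. Evaluating (5) at $S$ gives

$$\rho=(-i\tau)^m\sum_{T\subsetneq S}\varphi(T).$$

Now regard $x$ as a variable. The solution of (10) is rational in $x$ and regular at the resonant value, so it suffices to evaluate the last sum for $|x|>1$. There $|W(T)|\le|x|^{-1}$ for every nonempty proper $T$, and

$$\varphi(T)=\sum_{t:T\to\{1,2,\dots\}}\ \prod_{k\ge1}W(\{j:t_j\ge k\}).$$

Indeed, the series converges absolutely, because each summand has modulus at most $|x|^{-\max t}$. It is multiplicative. Lowering every $t_j$ by one shows that it satisfies $\varphi(T)=W(T)\sum_{T'\subset T}\varphi(T')$, which is (10) for connected $T$.

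Summing over $T\subsetneq S$ amounts to summing over all $t:S\to\mathbb Z_{\ge0}$ with $\min t=0$. Since $S$ is a tree, these functions correspond bijectively to arbitrary integer increments $k_e=t_{\rm child}-t_{\rm parent}$ on the edges.

Let $o$ be the root. Each component of a subset of $S$ contains exactly one site that is either $o$ or has its parent outside the subset. Therefore

$$\sum_{k\ge1}|\{t\ge k\}|=mt_o+\sum_es_ek_e,\qquad\sum_{k\ge1}\kappa(\{t\ge k\})=t_o+\sum_e\max(k_e,0).$$

The value $t_o$ cancels from the weight, and the sum factors:

$$\sum_{T\subsetneq S}\varphi(T)=\prod_e\sum_{k\in\mathbb Z}x^{s_ek-m\max(k,0)}=\prod_e\Big(1+\frac1{x^{s_e}-1}+\frac1{x^{m-s_e}-1}\Big).$$

This is (6).

Return to the resonant $x$. If $\mu m\ge\lambda$, then $\tau\lambda\le\pi$, and

$$|x^m-1|\ge\tfrac2\pi\tau\lambda,\qquad|x^s-1|\le\tau\mu s,\qquad|x^{m-s}-1|=|e^{i\tau(\mu s+\lambda)}-1|\le\tau(\mu+\lambda)s.$$

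There are $m-1$ edges and $\tau E(S)=2\pi$, so (7) follows. ∎

### A.3 Proof of Lemma 3.3

For $d=1$, an interval rooted at one end has $\Pi=(m-1)!$.

For $d\ge2$, work in a coordinate plane with coordinates $(u,v)$. Put $S_0=\{0\}$. For $k\ge1$, let $S_k$ be the union of

- the horizontal bar $\{(u,0):|u|\le2^k\}$,
- the two vertical bars $\{(\pm2^k,v):|v|\le2^k\}$, and
- four translates of $S_{k-1}$, centered at $(\pm2^k,\pm2^k)$.

By induction, both coordinates on $S_k$ are at most $2^{k+1}-2$ in absolute value. The four translates thus lie in $\{|u|,|v|\ge2\}$, and they are adjacent neither to one another nor to the horizontal bar. Also, every site of $S_k$ with $|u|\le1$ has $v=0$. Applying this last property to the translates shows that a vertical bar joins a translate only at its center. Hence $S_k$ is an induced tree. Root it at the origin.

Its size satisfies $m_k=4m_{k-1}+6\cdot2^k-3$, so $4^k\le m_k\le7\cdot4^k$. Let $L_k$ be the sum, over all sites, of the logarithm of the size of the subtree rooted there. Then $L_0=0$ and

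$$L_k\le4L_{k-1}+6\cdot2^k\log(7\cdot4^k).$$

Dividing by $4^k$ and summing gives $\log\Pi(S_k)\le L_k\le C4^k$.

For general $m$, take the least $k$ with $4^k\ge m$ and delete leaves other than the root until $m$ sites remain. This does not increase $\Pi$. ∎

### A.4 Proof of Theorem 3.4

Take $S$ from Lemma 3.3 and $\psi$ from Theorem 3.2, with $\mu m\ge\lambda$ and $\tau=\tau_m$.

**Step 1: a bound on $\psi$.** Let $T$ be connected, with $1\le k=|T|<m$. Then $\tau E(T)\ge\tau\mu k$ and $2\pi-\tau E(T)=\tau\mu(m-k)$, so

$$|1-e^{-i\tau E(T)}|\ge\tfrac2\pi\tau\mu\min(k,m-k).\tag{11}$$

Also $\sum_{T'\subsetneq T}\tau^{|T\setminus T'|}=(1+\tau)^k-1\le k\tau e^{2\pi/\mu}$. For some $K=K(\mu)\ge1$, it follows that

$$\frac{\sum_{T'\subsetneq T}\tau^{|T\setminus T'|}}{|1-e^{-i\tau E(T)}|}\le\frac{Km}{m-k}.\tag{12}$$

For $0\le k<m$, put $q_k=\prod_{j=1}^k\frac{Km}{m-j}$. This sequence is increasing, satisfies $q_aq_b\le q_{a+b}$, and has $q_{m-1}\le(Ke)^m$. Induction on $|T|$ gives

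$$|\psi(T)|\le q_{|T|}\qquad(T\subsetneq S),$$

using (5) and (12) for connected sets and multiplicativity for the others.

**Step 2: a bound on $v=\hat Q\psi$.** The multiplicative functions form a complex submanifold, namely a graph over the values on nonempty connected sets. The flows of $\hat A$ and $\hat B$ preserve it. These two linear vector fields are therefore tangent to it, and so are all their commutators. Hence $v$ is a tangent vector at $\psi$, which means

$$v(\emptyset)=0,\qquad v(T)=\sum_{D\text{ component of }T}v(D)\,\psi(T\setminus D).\tag{13}$$

Put $r=\hat U\hat R\psi$ and $\|r\|=\max_T|r(T)|$. For $T\subsetneq S$, equation (8) reads

$$(1-e^{-i\tau E(T)})v(T)=r(T)+e^{-i\tau E(T)}\sum_{T'\subsetneq T}(-i\tau)^{|T\setminus T'|}v(T').$$

Let $\delta=\pi\|r\|/(2\tau\mu)$. We claim that

$$|v(T)|\le\delta\,|T|\,q_{|T|}\qquad(T\subsetneq S).$$

For connected $T$ of size $k$, the induction hypothesis, (11) and (12) give $|v(T)|\le\delta+\delta(k-1)q_k\le\delta kq_k$. For disconnected $T$, (13) gives $|v(T)|\le\delta\sum_D|D|q_{|D|}q_{k-|D|}\le\delta kq_k$.

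**Step 3: the resonant component.** At $T=S$ the coefficient of $v(S)$ in (8) vanishes, leaving

$$\rho E(S)=r(S)+\sum_{T\subsetneq S}(-i\tau)^{|S\setminus T|}v(T).$$

Since $1/\tau\le Cm$, Step 2 gives $|\rho|E(S)\le C^m\|r\|$. Step 1 and (5) give $\|r\|\le C^m\max|\hat R(T,T')|$. By (7) and Lemma 3.3, there are $T'\subset T\subset S$ with

$$|\hat R(T,T')|\ge e^{-C\ell(m)}.\tag{14}$$

Here $T'\ne T$, because $\hat R$ has zero diagonal.

**Step 4: return to the spin system.** On a large torus, consider the entire operator-valued functions $O(g)$ for which $\langle T_1|O(g)|T_2\rangle$ vanishes at $g=0$ to order at least $|T_1\triangle T_2|$, for all sets $T_1,T_2$. They form an algebra containing $A$, $B$ and $U^{\pm1}$. To such an $O$, assign the matrix on $2^S$ with entries

$$[g^{|T_1\setminus T_2|}]\,\langle T_1|O(g)|T_2\rangle\qquad(T_2\subset T_1\subset S)$$

and zero entries elsewhere. Here $[g^k]$ denotes a Taylor coefficient.

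This assignment is an algebra homomorphism. In a product, an intermediate state $T_3$ contributes only if $|T_1\triangle T_3|+|T_3\triangle T_2|=|T_1\setminus T_2|$, that is, only if $T_2\subset T_3\subset T_1$. The assignment sends $A,B$ to $\hat A,\hat B$ and commutes with exponentials, so it sends $R$ to $\hat R$.

Take $T,T'$ from (14), and put $D=T\setminus T'$ and $k=|D|$. Then

$$\hat R(T,T')=\sum_{P\text{ with flip set }D}\big([g^k]R_P\big)\,\langle T|P|T'\rangle.\tag{15}$$

The operator $[g^k]R$ is a convergent sum of nested commutators, each with exactly $k$ letters $\sum_jX_j$. To produce the flip set $D$, these letters must act on the $k$ sites of $D$, once each. The terms of $A$ that do not touch $D$ then commute with everything present and drop out.

So only strings supported on $D$ and its neighbors contribute to (15). They have $|P|\le(2d+1)m$, and there are at most $2^{(2d+1)m}$ of them. One of them satisfies $|[g^k]R_P|\ge e^{-C\ell(m)}$, and Cauchy's estimate on $|g|=1$ finishes the proof. All constants were locally uniform in $\mu,\lambda>0$. ∎

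### A.5 Two Auxiliary Lemmas

**Lemma A.1.** *For the step (2), with complex $\tau$ and bounded complex couplings, the absolute values of the string coefficients of $U^{\pm1}PU^{\mp1}$ sum to at most $e^{C|\tau||P|}$. Consequently,*

$$|(U^{-1}OU)_P|\le e^{C|\tau||P|}\|O\|_\infty.\tag{16}$$

*Proof.* Each of $A$ and $B$ is a sum of commuting strings. Conjugating $P$ by $U$ therefore involves at most $C|P|$ factors $e^{\zeta P'}$, each with $|\zeta|\le C|\tau|$. The sum of absolute coefficients, identity included, is a submultiplicative norm, and it is at most $e^{|\zeta|}$ on $e^{\zeta P'}$. For (16), write $(U^{-1}OU)_P=\operatorname{tr}(UPU^{-1}O)$ with the normalized trace. ∎

The second lemma is a standard estimate of Cartan type.

**Lemma A.2.** *Let $F$ be entire on $\mathbb C^k$, with $|F|\le M$ on the polydisc of radius $2$. For every $\zeta$ in the closed unit polydisc,*

$$2^{-k}\int_{[-1,1]^k}\log\frac M{|F|}\le C^k\log\frac M{|F(\zeta)|}.$$

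*Proof.* Let $k=1$ and $F(\zeta)\ne0$. On the disc of radius $2$, the function $\log(M/|F|)$ is a nonnegative harmonic function plus the sum of the Green functions $G(\cdot,a)$ over the zeros $a$ of $F$. Harnack's inequality handles the harmonic part. For the other terms, use

$$\int_{-1}^1G(t,a)\,dt\le C(2-|a|),\qquad G(\zeta,a)\ge c(2-|a|).$$

For general $k$, apply this in one variable at a time. ∎

### A.6 Proof of Theorem 4.1

**(a)** If $J=0$, only one-site strings arise. If $d=1$ and $h=0$, the Jordan–Wigner transformation turns each term of $A$ and $B$ into a product of two adjacent Majorana operators. Every string that arises is then a product of two Majorana operators, and it fails to commute with at most four terms. In both cases the count in A.1 gives $\|H_n\|_1\le C^{n+1}$, for either step.

**(b)** The upper bound is Lemma 3.1. Changing the signs of all couplings, or flipping all spins, preserves $\|H_n\|_p$. We may therefore assume $J>0$ and $h\ge0$, and then $\mu>0$. Define the Borel set

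$$\mathcal E=\{g\in\mathbb C:\ \|H_n(g)\|_\infty^{1/n}/\gamma(n)\to0\},$$

and suppose it has positive capacity.

Then $\mathcal E$ carries a compactly supported probability measure of finite logarithmic energy. By Egorov's theorem, the convergence is uniform on a compact set $\mathcal K$ of positive measure, and such a set has positive capacity [19, §3.2].

Bernstein's lemma [19, §5.5] gives a constant $C_{\mathcal K}$ such that every polynomial $F$ satisfies

$$\max_{|g|\le1}|F|\le C_{\mathcal K}^{\deg F}\max_{\mathcal K}|F|.$$

Each coefficient of $H_n$ has degree at most $n+1$ in $g$. So for every $\epsilon>0$ there is $M_\epsilon$ with

$$\|H_n(g)\|_\infty\le M_\epsilon(\epsilon\gamma(n))^n\qquad(n\ge0,\ |g|\le1).\tag{17}$$

Let $C_0$ be the constant of Theorem 3.4, and put $N=\lceil(C_0+1)\ell(m)\rceil$. Then $\gamma(N)\le Cm$, so $\tau_m\gamma(N)$ is bounded in $m$. Fix $\epsilon$ so small that $e\tau_m\epsilon\gamma(N)\le1/2$ for all large $m$. Since $\gamma$ is increasing, (17) gives

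$$\|Q_N\|_\infty\le2M_\epsilon\qquad(\tau\in\mathbb C,\ |\tau|\le e\tau_m,\ |g|\le1).$$

Let $R$ be the drift of $Q_N$, and let $|P|\le(2d+1)m$. By (16), $|R_P|\le CM_\epsilon$ on the same region. The function $R_P$ is entire in $\tau$. It vanishes to order at least $N+1$ at zero, because the full series (4) commutes formally with $U$. The Schwarz lemma yields

$$|R_P(\tau_m,g)|\le CM_\epsilon e^{-N}\le CM_\epsilon e^{-(C_0+1)\ell(m)}\qquad(|g|\le1).$$

For large $m$ this contradicts Theorem 3.4. Hence $\mathcal E$ has capacity zero.

Finally, let $H'_n$ be the terms for the symmetric step. Then

$$\sum_n\tau^nH_n=e^{-i\tau A/2}\Big(\sum_n\tau^nH'_n\Big)e^{i\tau A/2}.$$

Apply (16) with $g=0$ to this conjugation, use Cauchy's estimate on $|\tau|=1$, and recall that $|P|\le n+2$ for the strings of $H_n$. This gives $\|H_n\|_\infty\le C^{n+1}\max_{k\le n}\|H'_k\|_\infty$. Thus $\|H'_n\|_\infty^{1/n}/\gamma(n)\to0$ forces $g\in\mathcal E$. ∎

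### A.7 Proof of Theorem 4.2

**(a)** By Lemmas 3.1 and A.1, both $\|H_n\|_1$ and $\|U^{-1}H_nU\|_1$ are at most $C_1^{n+1}\gamma(n)^n$ on $\mathbb D$, for complex step sizes of modulus at most one.

Let $N$ be the largest integer with $e\tau C_1\gamma(N)\le1/2$. For small $\tau$ we have $N\ge c\,\ell(1/\tau)$. For complex step sizes of modulus at most $e\tau$, both $Q_N$ and its drift have $\ell^1$ norm at most $4C_1$. The drift vanishes to order at least $N+1$ at zero. The Schwarz lemma gives $\|R\|_1\le4C_1e^{-N}$ at step size $\tau$.

**(b)** Let $m$ be the least integer with $\tau((4d-2)m+4)\ge2\pi$, and put

$$s=\frac{2\pi}{\tau((4d-2)m+4)}.$$

For small $\tau$ we have $s\in[1/2,1]$ and $c/\tau\le m\le C/\tau$. At $J=h=s$, the given step size $\tau$ is exactly $\tau_m$. Theorem 3.4 supplies a string with $|P|\le(2d+1)m$ and a point $g_0$ with $|g_0|=1$ such that

$$|R_P(s,s,g_0)|\ge e^{-C\ell(1/\tau)}.$$

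The function $R_P$ is entire in $(J,h,g)$. By (16), it is bounded on $\mathbb D$ by $M=Ce^{K\ell(1/\tau)}$, and we may take $M\ge1$. By Lemma A.2, the mean of $\log(M/|R_P|)$ over $[-1,1]^3$ is at most $C_K\ell(1/\tau)$. Markov's inequality gives the claim. ∎

### A.8 Proof of Theorem 5.1

The upper bound is Lemma 3.1. Suppose that $\|H_n\|_\infty^{1/n}/\gamma(n)\to0$ on a subset of $\mathcal N^2$ of positive measure. By Egorov's theorem, the convergence is uniform on a bounded set $\mathcal K$ of positive measure.

**Step 1: complex couplings.** Use the string coefficients of $A,B$ as coordinates, and take $b$ so large that $\mathcal K$ lies in the real cube of radius $b$. Let $F$ be a nonzero polynomial of degree at most $n+1$, and let $M_b$ be its maximum modulus on the polydisc of radius $b$. Then $M_{2b}\le2^{n+1}M_b$.

By Lemma A.2, rescaled, the mean of $\log(M_{2b}/|F|)$ over the cube is at most $C(n+1)$. Hence $M_b\le C^{n+1}\sup_{\mathcal K}|F|$. It follows that

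$$\|H_n\|_\infty^{1/n}/\gamma(n)\to0\quad\text{uniformly on bounded sets of complex couplings.}\tag{18}$$

**Step 2: the part linear in $B$.** Put $z=-i\tau\,\mathrm{ad}_A$. To first order in $B$ and in $Y$, respectively,

$$U=\big(1-i\tau\,w(z)B\big)e^{-i\tau A},\qquad e^{-i\tau(A+Y)}=\Big(1-i\tau\frac{e^z-1}zY\Big)e^{-i\tau A}.$$

The part of $H_n$ linear in $B$ is therefore $c_n(-i)^n\mathrm{ad}_A^nB$, where

$$\sum_nc_nz^n=\frac{z\,w(z)}{e^z-1}.$$

By hypothesis this function has a pole, so $|c_n|\ge c^n$ for infinitely many $n$. Apply Cauchy's estimate to $\zeta\mapsto H_n(A,\zeta B)$ and use (18). Along those $n$, for all complex $A$ and $B$,

$$\|\mathrm{ad}_A^nB\|_\infty^{1/n}/\gamma(n)\to0.\tag{19}$$

**Step 3: a pair that violates (19).** Let $\nu_j=(1-Z_j)/2$, and let $\sigma_j=(X_j-iY_j)/2$ be the operator that turns spin $j$ down. Take

$$A=\sum_j\nu_j+\sum_{\langle jk\rangle}(\nu_j\sigma_k+\nu_k\sigma_j),\qquad B=\sum_j\sigma_j.$$

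Both have nonnegative entries in the basis $|T\rangle$, and $A|\emptyset\rangle=0$.

Let $S$ be a tree from Lemma 3.3 with $m\le n+1$ sites. By the hook length formula for rooted trees, its sites have $(m-1)!/\Pi(S)$ orderings in which each parent precedes its children. Flip the spins in such an order, and then apply the diagonal part of $A$ a further $n-m+1$ times. This gives

$$\langle S|\mathrm{ad}_A^nB|\emptyset\rangle=\langle S|A^nB|\emptyset\rangle\ge\frac{(m-1)!}{\Pi(S)}\,m^{n-m+1}.$$

For $d\ge2$, choose $m=n+1$. For $d=1$, choose the interval with $m=\lceil n/\log n\rceil$, for which $\Pi(S)=(m-1)!$. In both cases the right side is at least $(c\gamma(n))^n$ for all large $n$.

Every string contributing to this matrix element lies within a connected set of at most $n+2$ sites that contains the root of $S$. There are at most $C^n$ such strings. Hence $\|\mathrm{ad}_A^nB\|_\infty\ge(c\gamma(n))^n$ for all large $n$, which contradicts (19). ∎
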